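# Scheduling Nonlinear Sensors Without an Entropy Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which sensors to activate at each of $K$ steps in order to maximize the mutual information between a trajectory and its measurements. Greedy selection obtains half of the optimum if this information can be evaluated, but with nonlinear sensors the evaluation is itself the obstacle. Consider a Gaussian process, additive Gaussian noise, and arbitrary Lipschitz sensors, each depending on a bounded number of linear functions of the state. Suppose that the signal-to-noise ratio and the number of sensors are polynomial in $K$, and that the optimum is at least one nat. We give a randomized polynomial-time algorithm with approximation factor $O(\log K)$ for the exact mutual information. Under the Learning With Errors (LWE) assumption, no polynomial-time algorithm has a constant factor on this class. Under subexponential LWE, none has factor $o(\log K/\log\log K)$. If the signal-to-noise ratio is bounded and the optimal information per measurement is bounded below, our factor is independent of $K$. The running time is then linear in $K$ whenever the covariance or its inverse is block tri-diagonal. The key result is that the number of corrections made by a simulated linear filter determines the information in nonlinear measurements, up to a logarithmic factor and a small additive error.

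## I. Introduction

Tracking, localization and mapping systems often have more sensors than they can operate at once. A standard way to choose among them is to minimize the entropy of the state trajectory given the measurements. With nonlinear sensors this criterion is difficult to use, because:

- the posterior can have exponentially many modes, even when the prior is Gaussian;
- distribution-free lower bounds on mutual information need a number of samples exponential in the information they certify [11];
- linearization can misjudge a sensor completely. At the mean of a centered Gaussian variable $u$, it assigns no information to the sensor $u^2$.

We therefore ask what can be guaranteed when the cost of evaluating the criterion is counted.

**Problem 1 (informal).** *Given a stochastic process and $m$ noisy nonlinear sensors, choose in advance at most $s_k$ sensors for each step $k=1,\dots,K$. Which fraction of the largest possible information can be secured in polynomial time?*

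Earlier work falls into two groups. The first assumes that entropies or posteriors can be computed, and obtains constant factors from submodularity [1], [3]–[5]. Closest to us, Tzoumas, Atanasov, Jadbabaie and Pappas [1] extend the linear theory of [2] and show that greedy scheduling obtains half of the optimum for general processes and sensors. Their fast evaluation formulas linearize the sensors, so they do not in general compute the quantity in that guarantee. The second group optimizes a substitute: a Van Trees bound [6], a logarithmic Sobolev bound [7], a global linear model [8], or a nested Monte Carlo estimate [9], [10]. We know of no earlier polynomial-time algorithm with a polylogarithmic factor for arbitrary Lipschitz sensors.

**Main contributions.** The measurement noise is additive and Gaussian throughout.

1) We prove that, under LWE, no polynomial-time algorithm has a constant factor. Under subexponential LWE, the factor must be $\Omega(\log K/\log\log K)$. This holds for a Gaussian state, whose dimension is part of the input, observed by sinusoidal sensors (Theorem 1).

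2) We give an algorithm that schedules nonlinear sensors using only inference for linear ones (Theorem 2).
   - For Gaussian processes and Lipschitz sensors, under the conditions in the abstract, it has factor $O(\log K)$ in polynomial time (Corollary 1). This is within $O(\log\log K)$ of the conditional lower bound.
   - For a fixed additive tolerance per measurement, its time is linear in $K$ for the sparse Gaussian processes of [1] (Theorem 3).
   - It also handles nonlinear dynamics with nondegenerate additive Gaussian process noise and Lipschitz sensors, using forward simulation alone. The factor is then the state dimension times a logarithm, with the same additive tolerance.

**Technical contributions.**

1) *Counting corrections.* We simulate a trajectory and let a filter predict each sensor's output. With probability proportional to the squared prediction error, the filter is corrected by an accurate reading of that sensor's input. We prove that the expected number of corrections bounds the exact information from both sides, although the filter does not compute the true posterior. The random correction rule is borrowed from Meyerson's facility location algorithm [17], and prediction by medians from the halving algorithm [18]. We optimize the count with one online learner per selection, following Streeter, Golovin and Krause [19].

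2) *Hidden redundancy.* We construct sensors that carry little information jointly, but cannot efficiently be told apart from informative ones. The construction uses the lossy LWE matrices of Goldwasser, Kalai, Peikert and Vaikuntanathan [14]. Cryptographic hardness was known for the entropy of polynomial maps over finite fields [15] and for learning a periodic neuron [16]. Our bound concerns the choice of a schedule for a fully known Gaussian model.

**Notation.** We write $[m]=\{1,\dots,m\}$. Logarithms are natural and norms are Euclidean. The symbols $\mathbb H$, $\mathbb I$, $D$ and $\Sigma$ denote entropy, mutual information, relative entropy and covariance. A set used as a subscript collects the corresponding variables.

## II. Problem Formulation

**System Model.** The trajectory $x=(x_1,\dots,x_K)$, with $x_k\in\mathbb R^n$, has a known law. Our running-time bounds concern two cases: Gaussian processes, and nonlinear systems

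$$x_k=l_k(x_{k-1})+\omega_k,\qquad \omega_k\sim\mathcal N(0,Q_k),\qquad Q_k\succeq\sigma^2I\succ0. \tag{1}$$

In (1), $x_0$ is fixed, the maps $l_k$ are measurable, and the $\omega_k$ are independent.

**Measurement Model.** For a pair $e=(i,k)$, sensor $i\in[m]$ at step $k$ returns

$$z_e=f_e+v_e,\qquad f_e=g_e(u_e),\qquad u_e=C_ex_k\in\mathbb R^r, \tag{2}$$

where $r\le n$ and $g_e:\mathbb R^r\to\mathbb R^d$ is measurable. For example, a range measurement between two points in space has $r=3$, however large the state is.

**Assumption 1.** The noises $v_e\sim\mathcal N(0,I)$ are independent of each other and of $x$, and $\mathbb E\|f_e\|^2<\infty$.

Any positive definite covariance of $v_e$ reduces to the identity by rescaling $g_e$.

**Sensor Scheduling Model.** A schedule $\mathcal S\subseteq[m]\times[K]$ contains at most $s_k$ pairs at step $k$, where $1\le s_k\le m$. Let $M=\sum_ks_k$. We list the $M$ selections, or *slots*, in time order, and let $k(j)$ be the step of slot $j$. A sequence $\mathbf i\in[m]^M$ gives the pairs $e_j=(i_j,k(j))$ and the schedule $\mathcal S(\mathbf i)=\{e_1,\dots,e_M\}$. A repeated pair is used once.

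**Problem 1.** *Find a schedule that maximizes $F(\mathcal S)=\mathbb I(x;z_{\mathcal S})$.*

We denote the maximum by $OPT$. An algorithm has *factor* $\Gamma$ if $\mathbb EF(\mathcal S)\ge OPT/\Gamma$. When $\mathbb H(x)$ is finite, Problem 1 is the conditional entropy problem of [1], and the guarantee of [1] corresponds to $\Gamma=2$.

Our algorithm uses auxiliary measurements that exist only in simulation.

**Definition 1 (Probes).** Let $w=(w_e)$ be random vectors in $\mathbb R^r$, with $(x,w)$ independent of the measurement noise. Several pairs may share one vector, and distinct vectors are mutually independent given $x$. They are *probes with tolerance $\varepsilon$ and price $\beta\ge0$* if there are probability measures $\nu_e$ such that, for all $e$,

$$\mathbb E\|g_e(w_e)-f_e\|^2\le\varepsilon,\qquad \mathbb E\big(D(P_{w_e|x}\,\|\,\nu_e)-\beta\big)_+\le\varepsilon. \tag{3}$$

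For each deterministic set $A$ of pairs, we fix a version $\pi_e(\cdot\,|\,A,w_A)$ of the conditional law of $w_e$ given $w_A$.

**Proposition 1.** *Suppose that $\operatorname{tr}\Sigma(u_e)\le\Lambda$ for all $e$. In both cases below there are probes with tolerance $\varepsilon$ and price*

$$\beta=\frac r2\log\Big(1+\frac{\Lambda}{\varepsilon\delta^2}\Big).$$

*a) For any process, take $w_e=u_e+\delta\xi_e$ with independent standard Gaussian $\xi_e$. Here $\delta>0$ is any number for which the first inequality in (3) holds. For $L$-Lipschitz sensors, $\delta^2=\varepsilon/(rL^2)$ suffices.*

*b) For the system (1), with $C_e=I$ and $L$-Lipschitz sensors, let $\delta^2=\min\{\sigma^2/2,\ \varepsilon/(nL^2)\}$. Split $\omega_k=\omega_k'+\delta\xi_k$ into independent Gaussian parts with $\xi_k$ standard. All sensors at step $k$ share the probe $w_k=x_k-\delta\xi_k$.*

Case a) allows discontinuous sensors. For a threshold of height $G$ applied to a Gaussian variable of standard deviation $\sigma_u$, one can take $\delta=\varepsilon\sigma_u/G^2$.

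We also record three standard properties of Gaussian noise.

**Proposition 2.** *Let $\mathcal S$ be any set of pairs, and let $(x,V)$ be independent of $v_{\mathcal S}$.*

*a) If $\tilde f$ is a function of $V$, then $\mathbb I(x;z_{\mathcal S}|V)\le\frac12\mathbb E\|f_{\mathcal S}-\tilde f\|^2$.*

*b) If $V'$ is a function of $V$, then $\mathbb I(x;z_{\mathcal S}|V)\le\mathbb I(x;z_{\mathcal S}|V')$. In particular, the nondecreasing function $F$ is subadditive.*

*c) $\mathbb E\|f_{\mathcal S}-\mathbb E(f_{\mathcal S}|z_{\mathcal S})\|^2\le2F(\mathcal S)$.*

Both propositions are proved in Appendix A.

## III. Main Results

We begin with the lower bound, and then give an algorithm that nearly attains it.

Let $q=q(\ell)$ be a modulus. An LWE sample [12] with secret $\mathbf s\in\mathbb Z_q^\ell$ is a pair $(a,\langle a,\mathbf s\rangle+\eta\bmod q)$. Here $a$ is uniform, and $\eta$ is an $\mathcal N(0,\ell^2)$ variable rounded to the nearest integer. We call LWE *hard for $q$* if no randomized algorithm running in time $q^{O(1)}$ distinguishes $\ell^{O(1)}$ samples with a uniform secret from uniform pairs, with advantage $\ell^{-O(1)}$ for all large $\ell$.

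- The *LWE assumption* is hardness for $q=\ell^c$, for every integer $c\ge3$.
- The *subexponential LWE assumption* is hardness for $q=2^{\lceil\ell^\gamma\rceil}$, for some $\gamma\in(0,1/2)$.

Both are standard in lattice cryptography. See [12], [13] for their relation to worst-case lattice problems.

**Theorem 1.** *Restrict Problem 1 to instances with a constant state $x_k=\theta\sim\mathcal N(0,I_n)$, with $m,n\le K$, $s_k=r=1$, $\Sigma(u_e)\le1$ and $OPT\ge1$. Let all sensors in an instance use one $1$-Lipschitz function $g(u)=\Omega^{-1}(\cos\Omega u,\sin\Omega u)$.*

*1) Under the LWE assumption, no randomized polynomial-time algorithm has a constant factor.*

*2) Under the subexponential LWE assumption, there is $c>0$ such that no randomized polynomial-time algorithm has factor $c\log K/\log\log K$.*

*Proof.* See Appendix B. We hide one informative sensor at each step among sensors that are jointly redundant. ∎

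Now fix $\varepsilon\in(0,1/10]$ and probes with tolerance $\varepsilon$ and price $\beta$. Set

$$\kappa=\beta+\log(1/\varepsilon)+2,\qquad N=\lceil\varepsilon^{-1}\log(2m)\rceil,$$

and let $J$ be the least odd integer that is at least $50\log(2d/\varepsilon)$.

> **Algorithm 1: Scheduling by simulation.**
>
> 1. Set $W_{j,i}=1$ for all $j\in[M]$ and $i\in[m]$.
> 2. For $t=1,\dots,N$:
>    - Draw $\mathbf i^t$ by choosing, independently in each slot $j$, sensor $i$ with probability proportional to $W_{j,i}$.
>    - Run Algorithm 2 on $\mathbf i^t$, with fresh randomness, to obtain scores $\rho^t_{j,i}$.
>    - Multiply each $W_{j,i}$ by $1+\rho^t_{j,i}$.
> 3. Return $\mathcal S(\mathbf i^t)$ for a uniformly random $t\in[N]$.

> **Algorithm 2: One simulated run on a sequence $\mathbf i$.**
>
> Draw $(x,w)$ and set $A=\emptyset$. For $j=1,\dots,M$:
>
> 1. For each $i\in[m]$, let $e=(i,k(j))$. If $e\in\{e_1,\dots,e_{j-1}\}$, set $\rho_{j,i}=0$. Otherwise, draw $J$ independent samples from $\pi_e(\cdot\,|\,A,w_A)$. Let $\hat f_{j,i}$ be the coordinatewise median of their images under $g_e$, and set
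> $$\rho_{j,i}=\min\Big\{\frac{\|f_e-\hat f_{j,i}\|^2}{4\kappa},\ \frac12\Big\}.$$
> 2. Draw a bit $b_j$ with mean $\rho_{j,i_j}$. If $b_j=1$, make a *correction*: add $e_j$ to $A$, so that $w_{e_j}$ is read.

**Theorem 2.** *Consider any process and sensors satisfying Assumption 1, with probes as above.*

*1) Approximation performance: Algorithm 1 returns a feasible schedule $\mathcal S$ with*

$$\mathbb EF(\mathcal S)\ \ge\ \frac{OPT}{50\,\kappa}-\varepsilon M. \tag{4}$$

*2) Time complexity: it uses $N$ draws of $(x,w)$, $O(NMmJ)$ sensor evaluations and draws from the laws $\pi_e$, and $O(NMmJd)$ other operations.*

*Corrections measure information.* Let $\Phi(\mathbf i)=\mathbb E\sum_jb_j$ be the expected number of corrections in Algorithm 2. In Appendix C we prove that, for every $\mathbf i$,

$$\frac{\Phi(\mathbf i)-6\varepsilon M}{9}\ \le\ F(\mathcal S(\mathbf i))\ \le\ 3\kappa\,\Phi(\mathbf i)+5\varepsilon M. \tag{5}$$

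The upper bound holds because a correction costs about $\kappa$ nats, and the corrections suffice to predict the sensors. The lower bound is more delicate. The set $A$ depends on the simulated trajectory, but $\pi_e$ treats it as fixed, so the filter is biased. We compare the run with one in which corrections are triggered by an independent copy of the real measurements. There the filter is exact, and the relative entropy between the two runs is at most $2F+\varepsilon M$.

*Cost of a simulated run.* The laws $\pi_e$ do not involve the nonlinear measurements. This gives the following bounds. We count arithmetic operations, scalar random draws, and evaluations of $g_e$ and $l_k$ at unit cost.

**Theorem 3.** *Let $T=NM\big(n^3+mJ(n^2+d)\big)$. With the probes of Proposition 1, Algorithm 1 runs in time:*

- *$O(T)$ for a linear Gaussian state-space model, or for a nondegenerate Gaussian process specified by a block tri-diagonal $\Sigma(x)$ or $\Sigma(x)^{-1}$;*
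- *$O(K^2T)$ for any Gaussian process;*
- *$O(KT)$ for the nonlinear system (1), in the setting of Proposition 1b).*

**Corollary 1.** *Consider a Gaussian process with $L$-Lipschitz sensors and $\operatorname{tr}\Sigma(u_e)\le\Lambda$. Suppose we are given $\alpha\in(0,1]$ with $OPT\ge\alpha M$. For a suitable $\varepsilon$, Algorithm 1 has factor*

$$O\Big(r\log\frac{r(2+L^2\Lambda)}{\alpha}\Big), \tag{6}$$

*in time polynomial in $K,m,n,d,1/\alpha$ and $\log(2+L^2\Lambda)$. In particular, for fixed $r$:*

- *if $OPT\ge1$, and $m$ and $L^2\Lambda$ are polynomial in $K$, the factor is $O(\log K)$;*
- *if $\alpha$ and $L^2\Lambda$ are fixed, the factor is constant, and the time is linear in $K$ in the first case of Theorem 3.*

The quantity $L^2\Lambda$ is the signal-to-noise ratio mentioned in the abstract.

**Remark 1.** The instances of Theorem 1 satisfy the first item of Corollary 1. Under subexponential LWE, the best polynomial-time factor for that class therefore lies between $\Omega(\log K/\log\log K)$ and $O(\log K)$. The dependence on $L$ in (6) is also needed under this assumption. Appendix B excludes factor $o(\log L/\log\log L)$ even when $r=\Lambda=1$ and $\alpha=1/500$.

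*Comparison with existing scheduling algorithms.* Given exact entropies, [1] has factor $2$ and [5] has factor $e/(e-1)$. Under LWE, neither factor can be obtained in polynomial time for general nonlinear sensors. This also holds for the time-invariant sensors of [1], since the variables $u_e$ can be appended to the state. For sparse Gaussian processes, [1] reports time $O(n^{2.4}K\sum_ks_k^2)$ for the linearized criterion, which is quadratic in $K$. For fixed $\varepsilon$, Algorithm 1 is linear in $K$, and (4) concerns the exact criterion. For linear sensors the earlier algorithms have the better factor.

## IV. Conclusion

For Lipschitz sensors of bounded input dimension observing a Gaussian process, a Kalman filter and a simulator give a logarithmic approximation factor under the conditions of Corollary 1. Under subexponential LWE, this factor is optimal up to $O(\log\log K)$. We have not optimized the constants, and we do not claim that the dependence on $r$ is optimal. It remains open whether the $\log\log K$ gap can be closed, and whether all monotone sensors admit a universal constant factor.

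## Appendix A: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The tolerance is immediate in both cases. We claim that $P_{w_e|x}=\mathcal N(\mu_e(x),\Delta_e)$, with a constant matrix $\Delta_e\succeq\delta^2I/2$ and with $\operatorname{tr}\Sigma(\mu_e)\le\Lambda$.

This is clear in case a). In case b), the trajectory and the sequence $(\omega_k)$ determine each other. Given $x$, the probes $w_k$ are therefore independent Gaussians with covariances $\delta^2I-\delta^4Q_k^{-1}\succeq\delta^2I/2$. Since $\xi_k$ is independent of $w_k$, we also have $\Sigma(\mu_e)\preceq\Sigma(w_k)\preceq\Sigma(x_k)$.

Take $\nu_e=\mathcal N(\mathbb E\mu_e,\Delta_e+sI)$ with $s=\Lambda/(2\varepsilon)$. The formula for Gaussian relative entropy gives

$$D(P_{w_e|x}\|\nu_e)\le\frac r2\log\Big(1+\frac{2s}{\delta^2}\Big)+\frac{\|\mu_e-\mathbb E\mu_e\|^2}{2s}.$$

The first term is $\beta$, and the second has mean at most $\varepsilon$. ∎

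*Proof of Proposition 2.* For a), the conditional information is at most $\mathbb E\,D(\mathcal N(f_{\mathcal S},I)\|\mathcal N(\tilde f,I))$. For b), apply data processing to the identity $\mathbb I(x;z_{\mathcal S}|V)=F(\mathcal S)-\mathbb I(V;z_{\mathcal S})$.

For c), let $\operatorname{mmse}(t)$ be the minimum mean square error of $f_{\mathcal S}$ given $\sqrt t f_{\mathcal S}+v_{\mathcal S}$. For inputs with finite second moment, the identity of Guo, Shamai and Verdú [20] gives $F(\mathcal S)=\frac12\int_0^1\operatorname{mmse}(t)\,dt$. The integrand is nonincreasing, which proves c). ∎

Below we also use the Donsker–Varadhan inequality: for bounded $\phi$,

$$\mathbb E_{\mathbb P}\,\phi\le D(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}\exp\phi. \tag{7}$$

## Appendix B: Proof of Theorem 1

*The instances.* Let $\ell$ be large, and let $q$ be a modulus from either assumption. Set

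$$m=\lceil\log q\rceil,\qquad n=\ell m,\qquad B=nm.$$

The horizon consists of $B$ blocks of $R$ steps, where the integer $R\ge1$ is chosen at the end. Sensor $i$ in block $b$ is described by a *row* $h_{b,i}\in\{0,\dots,q-1\}^n$. At each step of that block,

$$u_e=\frac{\langle h_{b,i},\theta\rangle}{qn},\qquad f_e=\frac{\big(\cos2\pi\langle h_{b,i},\theta\rangle,\ \sin2\pi\langle h_{b,i},\theta\rangle\big)}{2\pi\sqrt R}.$$

Thus $\Sigma(u_e)\le1$, and the Lipschitz constant is $L=qn/\sqrt R$.

In each block, choose a *marked* sensor uniformly and independently. In the *null* distribution, all rows are independent and uniform. In the *planted* distribution, the marked rows are independent and uniform, and every other row is

$$h=U^\top a+\eta\bmod q.$$

Here one uniform matrix $U\in\mathbb Z_q^{\ell\times n}$ serves all rows. Each row has its own uniform $a\in\mathbb Z_q^\ell$ and its own vector $\eta\in\mathbb Z^n$ of independent LWE errors. Let $\mathcal S^*$ be the schedule of marked sensors, and let $\mathcal S^\circ$ be the set of all unmarked pairs.

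**Lemma 1.** *With probability at least $1-2\exp(-B/400)$, we have $F(\mathcal S^*)\ge B/500$.*

*Proof.* Fix the rows and write $f(\theta)=f_{\mathcal S^*}$. Let $\theta'$ be drawn from the posterior given $z_{\mathcal S^*}$. Then $\mathbb I(\theta;\theta')\le F(\mathcal S^*)$, and Proposition 2c) gives $\mathbb E\|f(\theta)-f(\theta')\|^2\le4F(\mathcal S^*)$. Applying (7) against the product of the marginals yields

$$F(\mathcal S^*)\ge-\tfrac15\log Z,\qquad Z=\mathbb E_\Delta\prod_{b=1}^B\exp\Big(-\frac{1-\cos2\pi\langle h^*_b,\Delta\rangle}{2\pi^2}\Big),$$

where the $h_b^*$ are the marked rows and $\Delta\sim\mathcal N(0,2I)$.

We now average over the rows. Suppose some coordinate $\Delta_c$ is at distance at least $1/q$ from $\mathbb Z$. Summing a geometric series gives

$$|\mathbb E_h\cos2\pi\langle h,\Delta\rangle|\le\frac1{q|\sin\pi\Delta_c|}\le\frac12.$$

Since $\exp(-t)\le1-t/2$ on $[0,1]$, each factor of the product then has mean at most $1-1/(8\pi^2)\le\exp(-1/80)$.

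The density of $\Delta_c$ modulo one is at most $2$. Hence the probability that no such coordinate exists is at most $(4/q)^n\le\exp(-B/80)$. It follows that $\mathbb EZ\le2\exp(-B/80)$. By Markov's inequality, $Z\le\exp(-B/100)$ with the stated probability. ∎

**Lemma 2.** *In the planted distribution, $\mathbb EF(\mathcal S^\circ)\le6n\log B$.*

*Proof.* Fix $U$ and all the vectors $a$ and $\eta$. Write $q\theta=\zeta+\varphi$, with $\zeta\in\mathbb Z^n$ and $\varphi\in[0,1)^n$. Let $y=(\zeta/q,\varphi)\in\mathbb R^{2n}$. Every unmarked row satisfies

$$\langle h,\theta\rangle\equiv\frac{\langle a,U\zeta\bmod q\rangle}{q}+\big\langle(\eta,h/q),y\big\rangle\pmod1. \tag{8}$$

Let $V=(U\zeta\bmod q,\ y+B^{-2}\xi)$, where $\xi$ is an independent standard Gaussian vector. Each coordinate of $y$ has variance at most $4$, so

$$\mathbb I(\theta;V)\le\ell\log q+n\log(1+4B^4).$$

By (8), $V$ determines each phase modulo one, up to an error of variance at most $B^{-4}(\|\eta\|^2+n)$. The same quantity bounds the mean squared error in $f_e$, summed over the $R$ steps of the block. Proposition 2a) gives

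$$F(\mathcal S^\circ)\le n+n\log(1+4B^4)+\frac1{2B^4}\sum_{\text{unmarked rows}}(\|\eta\|^2+n).$$

The sum has mean at most $Bmn(3\ell^2+1)\le4B^4$. The lemma follows for large $\ell$. ∎

*The reduction.* Suppose that a polynomial-time algorithm has factor

$$\Gamma\le\frac{m}{4800\log B} \tag{9}$$

on those instances above that have $OPT\ge1$. We stop it at its time bound, and replace any invalid output by the empty schedule. Let $\lambda$ be the fraction of steps at which its schedule $\mathcal S$ uses the marked sensor.

In the null distribution the marks are independent of the input, so $\mathbb E\lambda\le1/m$.

A single measurement carries at most $1/R$ nats, by Proposition 2a). Subadditivity therefore gives $F(\mathcal S)\le F(\mathcal S^\circ)+\lambda B$. In the planted distribution, Lemmas 1 and 2 imply

$$\frac{B}{600\,\Gamma}\le\mathbb EF(\mathcal S)\le6n\log B+B\,\mathbb E\lambda.$$

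Using (9) and $B=nm$, we obtain $\mathbb E\lambda\ge2(\log B)/m\ge2/m$.

A distinguisher can now proceed as follows. It chooses the marks and the marked rows itself, and uses its challenge as the unmarked rows. It runs the algorithm, and accepts if the marked sensor is used at a uniformly random step. Its advantage is at least $1/m$.

The $n$ columns of $U$ are independent LWE secrets. Replace the columns of the challenge by uniform ones, one at a time. Given the vectors $a$, all columns except the one being replaced can be simulated. This hybrid argument gives an LWE distinguisher with advantage at least $1/(mn)=1/B$, using fewer than $Bm$ samples.

*Choice of parameters.* Take $R=(qn)^2$. Then $L=1$, the sensors have the form in Theorem 1, and $K=BR=q^{O(1)}$. The distinguisher runs in time $q^{O(1)}$, and $B=\ell^{O(1)}$. So (9), for all large $\ell$, contradicts hardness for $q$.

For $q=\ell^c$, we have $m/\log B\to c$. Since $c$ is arbitrary, this proves Part 1. For $q=2^{\lceil\ell^\gamma\rceil}$, we have $m=\Theta(\log K)$ and $\log B=\Theta(\log\log K)$. This proves Part 2. ∎

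For the last claim of Remark 1, take $R=1$ with the latter modulus. Then $M=B$ and $L=qn$, and Lemma 1 gives $OPT\ge M/500$. The same argument applies, and the right side of (9) is $\Theta(\log L/\log\log L)$.

## Appendix C: Proof of Theorem 2

We first bound the information from above and below for a fixed sequence. We then analyze the weights.

*Notation.* Fix $\mathbf i$. Write $\mathcal S=\mathcal S(\mathbf i)$ and $\psi_{j,i}=\mathbb E\rho_{j,i}$, so that $\Phi=\sum_j\psi_{j,i_j}$. Since $\varepsilon\le1/10$, we have $4\kappa\ge17$.

**Lemma 3.** *Let $b$ be a random bit. Suppose that $w'$ has law $P_{w_e|x}$ given $(x,V,b)$, except on an event determined by $V$ on which $w'$ is a function of $V$. Then*

$$\mathbb I(x;b,bw'\,|\,V)\le\kappa\,\mathbb Eb+2\varepsilon.$$

*Proof.* Comparison with a bit of mean $\varepsilon/(1+\varepsilon)$ gives $\mathbb H(b)\le\log(1/\varepsilon)\,\mathbb Eb+\varepsilon$. Comparison with $\nu_e$, together with (3), gives

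$$\mathbb I(x;bw'\,|\,V,b)\le\mathbb E\big[b\,D(P_{w_e|x}\|\nu_e)\big]\le\beta\,\mathbb Eb+\varepsilon.$$

Adding the two bounds proves the lemma. ∎

**Proposition 3.** *For every $\mathbf o\in[m]^M$,*

$$F(\mathcal S(\mathbf o))\le3\kappa\Phi+2\kappa\sum_{j:\,(o_j,k(j))\notin\mathcal S}\psi_{j,o_j}+5\varepsilon M.$$

*Proof.* Let $\mathcal T$ be the record of the run: all predictions, all bits $b_j$, and the probes that were read. New predictions are independent of $x$ given the earlier record. Given $x$, the earlier record and the current bit, an unread probe still has law $P_{w_e|x}$, because the run has not used it. The chain rule and Lemma 3 give

$$\mathbb I(x;\mathcal T)\le\kappa\Phi+2\varepsilon M. \tag{10}$$

Next, take any prediction $\hat f$ made for a pair $e$, and let $\rho$ be its score. Let $b$ indicate that $\|f_e-\hat f\|^2>2\kappa$, and draw a fresh $w'$ from $P_{w_e|x}$. Predict $f_e$ by $\hat f$ when $b=0$, and by $g_e(w')$ when $b=1$. Lemma 3 and Proposition 2a) give

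$$\begin{aligned}\mathbb I(x;z_e|\hat f)&\le\kappa\,\mathbb Eb+2\varepsilon+\tfrac12\mathbb E\big[(1-b)\|f_e-\hat f\|^2\big]+\tfrac\varepsilon2\\&\le2\kappa\,\mathbb E\rho+3\varepsilon.\end{aligned} \tag{11}$$

For each $e\in\mathcal S(\mathbf o)$, select one prediction $\hat f^{(e)}$ as follows. If $e\in\mathcal S$, use the first slot with $e_j=e$. Otherwise, use a slot with $(o_j,k(j))=e$. By the chain rule and Proposition 2b),

$$F(\mathcal S(\mathbf o))\le\mathbb I(x;\mathcal T)+\sum_{e\in\mathcal S(\mathbf o)}\mathbb I(x;z_e|\hat f^{(e)}).$$

Now apply (10) and (11). The selected expected scores of the pairs in $\mathcal S$ sum to at most $\Phi$. ∎

**Lemma 4.** *If $0\le\rho\le\frac12$ and $0<\tau\le\rho'\le\frac12$, then*

$$D(\mathrm{Ber}(\rho)\,\|\,\mathrm{Ber}(\rho'))\le\big(4+\log(1/\tau)\big)\big(\sqrt\rho-\sqrt{\rho'}\big)^2.$$

*Proof.* This is a standard comparison with the Hellinger distance. The function $\chi(t)=t\log t-t+1$ satisfies

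$$\chi(t)\le(2+\log_+t)(\sqrt t-1)^2.$$

To check this, put $t=s^2$. Use $\log s\le(s^2-1)/(2s)$ for $s\ge1$, and $\log s\le2(s-1)/(s+1)$ for $s\le1$.

The relative entropy equals $\rho'\chi(\rho/\rho')+(1-\rho')\chi\big((1-\rho)/(1-\rho')\big)$. The two arguments of $\chi$ are at most $1/(2\tau)$ and $2$. Finally, $|\sqrt{1-\rho}-\sqrt{1-\rho'}|\le|\sqrt\rho-\sqrt{\rho'}|$ on $[0,\frac12]$. ∎

**Proposition 4.** $\Phi\le9F(\mathcal S)+6\varepsilon M$.

*Proof.* Discard the repeated slots and the predictions for unselected sensors, since neither affects the corrections. In slot $j$, write $f_j,g_j,w_j,\hat f_j,\rho_j$ for the quantities of the selected sensor. Let $A_j$ be the set $A$ at the start of the slot, and let $\pi_j=\pi_{e_j}(\cdot\,|\,A_j,w_{A_j})$.

Attach to the run the real measurements $y=z_{\mathcal S}$ of its trajectory. Put $a_j=\mathbb E(f_j|y)$ and $F=F(\mathcal S)$. By Proposition 2c),

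$$\sum_j\mathbb E\|f_j-a_j\|^2\le2F. \tag{12}$$

*Step 1: A reference run.* Let $\mathbb P$ be the joint law of $x$, $w$, $y$, the predictions and the bits. Expectations without a subscript refer to $\mathbb P$. Define $\mathbb Q$ by two changes.

- The vector $y$ keeps its marginal law but is independent of $(x,w)$. Each $a_j$ remains the same function of $y$.
- The bit $b_j$ is drawn with mean
$$\rho'_j=\max\Big\{\varepsilon^2,\ \min\Big\{\frac{\|a_j-\hat f_j\|^2}{4\kappa},\frac12\Big\}\Big\}.$$

The triangle inequality gives

$$\big(\sqrt{\rho_j}-\sqrt{\rho_j'}\big)^2\le\frac{\|f_j-a_j\|^2}{4\kappa}+\varepsilon^2.$$

Moreover, $4+2\log(1/\varepsilon)\le\min\{2\kappa,1/\varepsilon\}$. By Lemma 4, the conditional relative entropy of $b_j$ is at most $\frac12\|f_j-a_j\|^2+\varepsilon$. The predictions use the same conditional laws in both runs, and $\mathbb I(x,w;y)=F$. The chain rule and (12) give

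$$D(\mathbb P\|\mathbb Q)\le2F+\varepsilon M. \tag{13}$$

*Step 2: The filter is exact under $\mathbb Q$.* Let $\mathcal G_j$ be generated by $y$, $\hat f_1,\dots,\hat f_j$, $b_1,\dots,b_j$ and $w_{A_j}$. Fix values of the bits, and hence the set $A_j=A$. Under $\mathbb Q$, the conditional probability of these bits, jointly with any event concerning $y,\hat f_1,\dots,\hat f_j$, depends on $(x,w)$ only through $w_A$. By Bayes' rule, the law of $w_j$ given $\mathcal G_j$ is $\pi_j$.

*Step 3: A test.* Call slot $j$ *good* if, under $\pi_j$, each coordinate of $g_j$ lies strictly above its prediction with probability at most $3/5$, and strictly below it with probability at most $3/5$.

The Dvoretzky–Kiefer–Wolfowitz inequality [21] states that the empirical distribution function of $J$ independent samples has uniform error above $t$ with probability at most $2\exp(-2Jt^2)$. With $t=1/10$, a slot fails to be good with probability at most $2d\exp(-J/50)\le\varepsilon$.

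If slot $j$ is good and $a_j\ne\hat f_j$, define, with superscripts denoting coordinates,

$$H_j=\sum_{c=1}^d\frac{(a_j^c-\hat f_j^c)^2}{\|a_j-\hat f_j\|^2}\ \mathbf 1\big\{(g_j^c(w_j)-\hat f_j^c)(a_j^c-\hat f_j^c)>0\big\}.$$

Otherwise set $H_j=0$. Thus $H_j\in[0,1]$ measures whether $g_j(w_j)$ and $a_j$ lie on the same side of the prediction.

By Step 2, $\mathbb E_{\mathbb Q}(H_j|\mathcal G_j)\le3/5$. Since $6^t\le1+5t$ on $[0,1]$, we get $\mathbb E_{\mathbb Q}(6^{H_j}|\mathcal G_j)\le4$. For $j'<j$, the product $b_{j'}H_{j'}$ is $\mathcal G_j$-measurable. Successive conditioning gives

$$\mathbb E_{\mathbb Q}\prod_j\big(6^{H_j}/4\big)^{b_j}\le1.$$

Applying (7) to the logarithm of this product, and using (13), we obtain

$$\Phi\log\tfrac32\le2F+\varepsilon M+(\log6)\sum_j\mathbb E\big[b_j(1-H_j)\big]. \tag{14}$$

*Step 4: The test rarely fails under $\mathbb P$.* Under $\mathbb P$, we have $\mathbb E[b_j(1-H_j)]=\mathbb E[\rho_j(1-H_j)]$. In a good slot, a coordinate whose indicator vanishes satisfies $|a_j^c-\hat f_j^c|\le|g_j^c(w_j)-a_j^c|$. Therefore

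$$\|a_j-\hat f_j\|^2(1-H_j)\le\|g_j(w_j)-a_j\|^2.$$

It follows that, in a good slot,

$$\begin{aligned}4\kappa\,\rho_j(1-H_j)&\le2\|f_j-a_j\|^2+2\|g_j(w_j)-a_j\|^2\\&\le6\|f_j-a_j\|^2+4\|g_j(w_j)-f_j\|^2.\end{aligned}$$

In every other slot, $\rho_j\le1/2$. By (3) and (12),

$$\sum_j\mathbb E\big[b_j(1-H_j)\big]\le\frac{12F+4\varepsilon M}{17}+\frac{\varepsilon M}2\le\frac34(F+\varepsilon M).$$

Substitution in (14) gives $\Phi\le8.3F+5.8\varepsilon M$. ∎

Proposition 4, and Proposition 3 with $\mathbf o=\mathbf i$, prove (5).

*Proof of Part 1 of Theorem 2.* Feasibility holds by construction. Since $F$ is nondecreasing, some $\mathbf o\in[m]^M$ has $F(\mathcal S(\mathbf o))=OPT$.

Let $p_j^t$ be the normalized weights of slot $j$ in round $t$. In that round the total weight of the slot is multiplied by $1+\langle p_j^t,\rho_j^t\rangle$. The final total is at least the final weight of $o_j$. Since $\frac45\rho\le\log(1+\rho)\le\rho$ on $[0,\frac12]$,

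$$\frac45\sum_t\rho^t_{j,o_j}\le\log m+\sum_t\langle p_j^t,\rho_j^t\rangle. \tag{15}$$

Given the earlier rounds, the choice $i_j^t$ is independent of the vector $\rho_j^t$. Hence $\mathbb E\langle p_j^t,\rho_j^t\rangle=\mathbb E\rho^t_{j,i_j^t}$. Define

$$\bar\Phi=\frac1N\sum_t\mathbb E\Phi(\mathbf i^t),\qquad\bar\Psi=\frac1N\sum_{t,j}\mathbb E\rho^t_{j,o_j}.$$

Summing (15) over the slots gives $\bar\Psi\le\frac54(\bar\Phi+\varepsilon M)$.

Each run uses fresh randomness, so Propositions 3 and 4 apply conditionally on $\mathbf i^t$. Averaging them over the rounds, we find that the returned schedule $\mathcal S$ satisfies

$$\begin{aligned}OPT&\le3\kappa\bar\Phi+2\kappa\bar\Psi+5\varepsilon M\\&\le\tfrac{11}2\kappa\bar\Phi+4\kappa\varepsilon M\\&\le50\kappa\big(\mathbb EF(\mathcal S)+\varepsilon M\big).\end{aligned}$$

This is (4). ∎

*Proof of Part 2 of Theorem 2.* There are at most $NMm$ predictions. Each uses $J$ samples, $J+1$ sensor evaluations, and $d$ medians, which are computable in linear time. ∎

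## Appendix D: Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* We treat the three cases in order.

- *Sparse Gaussian processes.* For a state-space model, $\pi_e$ comes from a Kalman filter that is updated with the probes in $A$. Propagation, updating and factoring the covariance cost $O(n^3)$ per slot, and each sample costs $O(n^2)$. If $\Sigma(x)^{-1}$ is block tri-diagonal, block elimination gives a state-space model in time $O(Kn^3)$. If $\Sigma(x)$ is block tri-diagonal, its block Cholesky factor gives $x_k=\mathbb Ex_k+D_k\xi_k+E_k\xi_{k-1}$ in the same time, with independent standard Gaussian $\xi_k$. We then filter the state $(\xi_k,\xi_{k-1})$.

- *General Gaussian processes.* We factor $\Sigma(x)$ once, in time $O(n^3K^3)$, and maintain the conditional mean and covariance of the whole trajectory. Each correction costs $O(n^3K^2)$.

- *Nonlinear systems.* Let $k'\le k$ be the last step whose probe was read. If $k'=k$, then $\pi_e$ is a point mass. Otherwise, since $\xi_{k'}$ is independent of $w_1,\dots,w_{k'}$, we draw $x_{k'}=w_{k'}+\delta\xi$ with a fresh $\xi$ and simulate (1) up to $w_k$. If no probe has been read, we start from $x_0$. Each sample costs $O(Kn^2)$.

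Part 2 of Theorem 2 and $K\le M$ give the stated bounds. ∎

*Proof of Corollary 1.* Let $Z=(r/\alpha)\log(3+L^2\Lambda)\ge1$ and $\varepsilon=c/Z^2$, with $c\le1/10$. Proposition 1a) gives, for an absolute constant $C$,

$$\kappa\le Cr\big(\log(3+L^2\Lambda)+\log(Z/c)\big).$$

Therefore

$$\frac{\varepsilon\kappa}{\alpha}\le Cc\,\frac{1+\log(Z/c)}{Z}\le\frac1{100}$$

when $c$ is a small absolute constant. Then $\varepsilon M\le OPT/(100\kappa)$, and (4) gives the factor $100\kappa$, which has the order in (6). Theorem 3 gives the running time. For the first item, take $\alpha=1/M$. For the second, note that $\varepsilon$, $N$ and $J$ do not depend on $K$. ∎

**Remark 2.** Corollary 1 also holds with polynomial bit complexity, which is the model of Theorem 1, if the data are rational and the sensors can be evaluated to any precision in polynomial time. Once the earlier discrete choices are fixed, the conditional means are affine in the probes, with coefficients of polynomial bit length. Medians, scores and normalized weights are Lipschitz functions of their inputs. Polynomially many bits therefore reproduce all choices of the exact algorithm, except with exponentially small probability.
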